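# Online Learning with Composite Losses and Full Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online game with composite losses, the adversary attaches a value to every action on every round, and the player pays a known function of the values of his last few actions. Dekel, Ding, Koren and Peres proved that the *minimum* and *maximum* functions force regret $\widetilde\Omega(T^{2/3})$ under bandit feedback. We show that they are just as hard under *full* feedback. With $k$ actions the minimax regret is $\widetilde\Theta(k^{1/3}T^{2/3})$, so observing all $k$ losses on every round is worth at most a polylogarithmic factor. The lower bound uses only the values $0$ and $1$, and it extends to every memory size, to all order statistics, and to products. We also determine where this hardness ends. A continuous combining function that has memory one, or is symmetric, admits $O(\sqrt T)$ regret under full feedback if it is additively separable or obeys a cancellation law. In every other case its minimax regret is $\widetilde\Theta(T^{2/3})$.

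## 1 Introduction

Consider a game of $T$ rounds in which a randomized player picks actions $X_1,\dots,X_T$ from $[k]=\{1,\dots,k\}$. An adversary fixes functions $f_t:[k]^t\to[0,1]$ beforehand, and round $t$ costs the player $f_t(X_{1:t})$. Performance is measured by the *policy regret* of Arora et al. (2012),

$$R=\sum_{t=1}^T f_t(X_{1:t})-\min_{x\in[k]}\sum_{t=1}^T f_t(x,\dots,x).$$

The *minimax regret* against a class of adversaries is the best bound on $\mathbb E[R]$ that a player can guarantee.

This quantity depends on what the player is told after each round. *Bandit feedback* gives him only his own loss. *Full feedback* gives him $f_t(X_{1:t-1},x)$ for every $x\in[k]$, that is, the loss of each current action given his actual past. *Counterfactual feedback* gives him the whole function $f_t$.

**Easy online learning problems.** We call a problem *easy* if its minimax regret is $O(\sqrt T)$ for fixed $k$. Oblivious losses, which depend only on the current action, are easy even with bandit feedback (Auer et al., 2002). With full feedback they remain easy when every change of action carries a cost (Geulen et al., 2010). With counterfactual feedback, regret $\widetilde O(\sqrt T)$ is attainable against every adversary of bounded memory (György and Neu, 2011).

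**Hard online learning problems.** A problem is *hard* if its minimax regret is $\widetilde\Theta(T^{2/3})$. Bounded memory never leads to anything worse, since mini-batching gives regret $\widetilde O(k^{1/3}T^{2/3})$ from bandit feedback (Arora et al., 2012). The multi-armed bandit with switching costs attains this rate (Dekel et al., 2014a).

Hard problems with full feedback were constructed by Cesa-Bianchi et al. (2013), with memory two and drifting losses, and by Feng and Loh (2018), with memory one. Both constructions charge the oblivious loss one round late, which makes the extra feedback vacuous, and both add an explicit switching cost.

**Composite loss functions.** Dekel et al. (2014b) introduced a family of adversaries with no explicit switching cost. A memory size $m\ge1$ and a *combining function* $g:[0,1]^{m+1}\to[0,1]$ are public. The adversary chooses *values* $\ell_t:[k]\to[0,1]$, with $\ell_t\equiv0$ for $t\le0$, and sets

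$$f_t(x_{1:t})=g\big(\ell_{t-m}(x_{t-m}),\dots,\ell_t(x_t)\big).$$

For bandit feedback, they proved that $\min$ and $\max$ are hard and that linear functions are easy, and they asked which other functions are hard.

Their lower bound does not survive full feedback. Its two actions follow a common process with a fixed gap between them, and a single round on which both values are exposed reveals the better action. Such rounds are plentiful, because the min adversary exposes every value that lies below the player's previous one. To our knowledge, no full feedback lower bound growing faster than $\sqrt T$ was known for $\min$ or $\max$.

Let $\mathcal R_g(T,k)$ denote the minimax regret with full feedback. Our main result (Theorem 2) is that

$$\mathcal R_g(T,k)=\widetilde\Theta\big(k^{1/3}T^{2/3}\big),\qquad 2\le k\le T,$$

when $g$ is the minimum, the maximum, any other order statistic, or the product, for every fixed $m\ge1$. Full feedback therefore improves neither the exponent of $T$ nor the exponent of $k$.

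Our second result identifies the source of the hardness. Call $g$ *separable* if $g(a_0,\dots,a_m)=\sum_i u_i(a_i)$. Call two values *twins* if substituting one for the other, in any coordinate, never changes $g$. Call $g$ *cancellative* if, for all $z\in[0,1]^m$,

$$g(z,b)=g(z,b')\quad\Longrightarrow\quad b\text{ and }b'\text{ are twins}.$$

Suppose that $g$ is continuous, and that $m=1$ or $g$ is symmetric. We prove that with full feedback, *$g$ is easy if it is separable or cancellative, and hard otherwise* (Theorems 3 and 4). For example, $|a-b|$ is hard, while $(1-\epsilon)\min(a,b)+\epsilon b$ has regret $O(\sqrt{T\log k})$, uniformly in $0<\epsilon\le1$.

All our lower bounds hold even if the player is also told his own value $\ell_t(X_t)$. Their constants depend on $g$ but not on $T$ or $k$.

**Organization.** Sec. 2 recalls the bandit with switching costs and shows how to hide it inside a composite game. Sec. 3 proves the main lower bound. Secs. 4 and 5 prove the two halves of the classification, and Sec. 6 concludes.

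## 2 The Multi-Armed Bandit with Switching Costs

In this game the adversary fixes $c_1,\dots,c_n:[k]\to[0,1]$. On round $j$ the player picks $I_j$ and sees only $c_j(I_j)$. The minimax regret is

$$S(n,k)=\inf_{\text{player}}\ \sup_{c_{1:n},\ \chi\in[k]}\ \mathbb E\Big[\sum_{j=1}^n\big(c_j(I_j)-c_j(\chi)\big)+\sum_{j=2}^n\mathbf 1\{I_j\ne I_{j-1}\}\Big].$$

Dekel et al. (2014a) proved that

$$S(n,k)=\Omega\big(k^{1/3}n^{2/3}/\log n\big)\qquad\text{for }2\le k\le n.\tag{1}$$

Gan (2026) determined the exact order, and in particular $S(n,2)=\Theta((n/\log n)^{2/3})$. We use these results as black boxes.

The plan of simulating a switching cost through the combining function comes from Dekel et al. (2014b). The three tools below let us carry it out against a player who sees much more.

### 2.1 Reduction to Memory One

Let $A$ be a finite set, let $a_*\in A$, and let $h:A^2\to\mathbb R$. The *$h$-game* has $N=2n+1$ rounds. The adversary chooses $L_1,\dots,L_N:[k]\to A$, and we set $L_0\equiv a_*$ and $X_0=X_1$. The total loss is

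$$\mathcal L(L,X)=\sum_{t=1}^N h\big(L_{t-1}(X_{t-1}),L_t(X_t)\big).$$

After round $t$ the player sees $L_t(X_t)$, together with $h(L_{t-1}(X_{t-1}),L_t(x))$ for every $x$. We write $\mathcal L(L,\chi)$ for the loss of the constant action $\chi$, and $M=\sum_{t=2}^N\mathbf 1\{X_t\ne X_{t-1}\}$ for the number of switches.

Given $g$ and a word $w\in[0,1]^{m-1}$, define

$$h_w(a,b)=g(a,w,b)+\sum_{i=1}^{m-1}g(w_{i:m-1},a,w_{1:i}).$$

For $m=1$ this is $g$ itself.

**Lemma 1.** *Let $n$ be the largest integer with $1+(2n+1)m\le T$. For every $w$, every finite $A\subset[0,1]$ and every $k'\le k$, the minimax regret of the $h_w$-game on $A$ with $k'$ actions is at most $\mathcal R_g(T,k)+2m$.*

*Proof.* Surplus actions can be made copies of action 1, so assume $k'=k$. Set $\ell_{1+tm}=L_t$ for $0\le t\le N$. Between two consecutive rounds of this form, give all actions the values $w_1,\dots,w_{m-1}$ in order.

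The losses on rounds $2+(t-1)m,\dots,1+tm$ add up to the $t$-th loss of the $h_w$-game. For $t=1$ this holds up to a term that does not depend on the actions. Round 1 contributes no regret, and fewer than $2m$ rounds remain at the end. Until then, the player's own values and his full feedback can be computed from the feedback of the $h_w$-game. Any player for $g$ therefore yields a player for the $h_w$-game whose regret is larger by at most $2m$. ∎

### 2.2 Hiding the Bandit Losses

Fix distinct $b,b'\in A$ with $h(a_*,b)=h(a_*,b')$. A player whose previous value is $a_*$ cannot tell whether another action has value $b$ or $b'$. Replacing $b$ by $b'$ between two values $a$ and $a'$ changes the total loss by

$$d(a,a')=h(a,b')+h(b',a')-h(a,b)-h(b,a').$$

Let $\Lambda=\max(1,\max|d|)$. We will encode $c_{1:n}$ in the frequency of such replacements.

A *host* is a random sequence $V_0,\dots,V_N:[k]\to A$ with $V_0\equiv a_*$, adapted to a filtration $(\mathcal H_t)$ on a finite probability space. It comes with events $O_t(x)\in\mathcal H_{t-1}$, for even $t\ge2$, such that

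$$O_t(x)\quad\Longrightarrow\quad V_{t-1}(y)=a_*\ \text{ for all }y\ne x.\tag{2}$$

On $O_t(x)$ we say that $x$ is *open* on round $t$. We ask for three properties, with parameters $\gamma>0$, $K\ge1$, $0<\sigma\le1$ and $C$. The first says that replacements affect the loss, and the second that they are hard to recognize.

**(H1)** The variables
$$\Gamma_t(x)=\mathbb E\big[\mathbf 1\{O_t(x),\,V_t(x)=b\}\;d(V_{t-1}(x),V_{t+1}(x))\ \big|\ \mathcal H_{t-2}\big]$$
are either all at least $\gamma$, or all at most $-\gamma$.

**(H2)** If $v'$ is obtained from $v\in A^k$ by changing one entry from $b$ to $b'$, then $\mathbb P(V_t=v\mid\mathcal H_{t-1})\le K\,\mathbb P(V_t=v'\mid\mathcal H_{t-1})$.

Given $c_{1:n}$ and $0<\epsilon\le\gamma$, let $\hat c_j=c_j$ in the first case of (H1) and $\hat c_j=1-c_j$ in the second. Draw independent uniform variables $U_t(x)\in[0,1]$, and for even $t$ set

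$$J_t(x)=\mathbf 1\big\{O_t(x),\ V_t(x)=b,\ U_t(x)<\epsilon\,\hat c_{t/2}(x)/|\Gamma_t(x)|\big\}.$$

Define $L_t(x)=b'$ if $t$ is even and $J_t(x)=1$, and $L_t(x)=V_t(x)$ otherwise. The player faces $L$. The third property says that switching is costly on the host.

**(H3)** For all such $c_{1:n}$ and $\epsilon$, every player facing $L$, and every $\chi\in[k]$,
$$\mathbb E[\mathcal L(V,X)-\mathcal L(V,\chi)]\ge\sigma\,\mathbb E[M]-C.$$

Throughout, $Y_t=V_t(X_t)$, and $\mathcal F_t$ is generated by $\mathcal H_t$, by $U_{1:t}$, and by the player's private randomness. Thus $X_{t+1}$ is $\mathcal F_t$-measurable. The added variables are independent of the host, so its conditional laws given $\mathcal F_t$ and given $\mathcal H_t$ agree.

**Lemma 2.** *If a host satisfies (H1)–(H3), the minimax regret of the $h$-game is at least $\frac{\sigma\gamma}{4K\Lambda}S(n,k)-C$.*

*Proof.* Set $\epsilon=\sigma\gamma/(4K\Lambda)$. Since $\gamma\le\Lambda$, we have $\epsilon\le\min(\gamma,\sigma/4)$. Fix a player, a sequence $c_{1:n}$ and an action $\chi$.

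We first compute the effect of the replacements. Only even rounds are altered, so

$$\mathcal L(L,X)-\mathcal L(V,X)=\sum_{t\text{ even}}J_t(X_t)\,d(Y_{t-1},Y_{t+1}).\tag{3}$$

Let $G_t(x)=J_t(x)\,d(V_{t-1}(x),V_{t+1}(x))$. Then $\mathbb E[G_t(x)\mid\mathcal F_{t-2}]$ equals $\epsilon c_{t/2}(x)$ in the first case of (H1), and $\epsilon c_{t/2}(x)-\epsilon$ in the second. For the constant action $\chi$, the summand in Eq. (3) is $G_t(\chi)$. For the player it is $G_t(X_{t-1})$, unless he switches on round $t$ or $t+1$. If he does, the error is at most $\Lambda\big(J_t(X_{t-1})+J_t(X_t)\big)$.

To bound this error, condition on $\mathcal F_{t-1}$. Take an outcome of $(V_t,J_t)$ with $J_t(x)=1$, and modify it by setting $V_t(x)=b'$ and $J_t(x)=0$. This map is injective and preserves $L_t$. By (H2), the original outcome is at most $K\epsilon/\gamma$ times as likely as its image. Hence

$$\mathbb P(J_t(x)=1\mid\mathcal F_{t-1},L_t)\le K\epsilon/\gamma .$$

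The actions $X_{t-1},X_t,X_{t+1}$ are determined by $\mathcal F_{t-1}$ and $L_t$. The expected errors therefore sum to at most $(2\Lambda K\epsilon/\gamma)\,\mathbb E[M]=\frac\sigma2\mathbb E[M]$. Since $X_{t-1}$ is $\mathcal F_{t-2}$-measurable and $\sigma/2\ge2\epsilon$, (H3) gives

$$\mathbb E[\mathcal L(L,X)-\mathcal L(L,\chi)]\ge\epsilon\,\mathbb E\Big[\sum_{j=1}^n\big(c_j(X_{2j-1})-c_j(\chi)\big)+2M\Big]-C.\tag{4}$$

Next we build a bandit player. He samples the host and $U$, neither of which depends on $c_{1:n}$, and runs the given player. On round $t=2j$ he chooses $I_j=X_t$ if $X_t$ is open, and $I_j=X_{t-1}$ otherwise. From $c_j(I_j)$ he computes $L_t(I_j)$.

This suffices to produce the feedback. The value $L_t(x)$ is known if $x=I_j$ or if $x$ is not open, which covers $x=X_t$. Suppose that some $x\ne I_j$ is open. Then an action other than $X_{t-1}$ is open: it is $x$ if $I_j=X_{t-1}$, and $I_j$ otherwise. By Eq. (2) the player's previous value is $a_*$, so the required entry is $h(a_*,L_t(x))=h(a_*,V_t(x))$. On odd rounds the feedback depends only on $V_t$ and on the player's own previous value.

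The sequence $I_{1:n}$ is a subsequence of $X_{1:N}$, so it has at most $M$ switches. Also $\sum_jc_j(I_j)\le\sum_jc_j(X_{2j-1})+M$. The expectation on the right of Eq. (4) is thus at least the bandit player's regret against $\chi$, switching costs included. Taking the supremum over $c_{1:n}$ and $\chi$ proves the lemma, because $L$ is independent of the player's randomness. ∎

### 2.3 Charging for a Switch

The last tool supplies (H3). It makes the player pay for moving to an action whose last value differs from his own, and it lets us attach an additional predictable *fee* to each action. It combines a telescoping potential, as in average-cost dynamic programming, with the completion of a square, as in the scoring rule of Brier (1950).

Let $\pi$ be a probability vector on $A$, and let $D,F\in\mathbb R^A$ each sum to zero. For $\alpha,\lambda>0$ define

$$\kappa(a)=\langle D,h(a,\cdot)\rangle,\qquad H(a)=\langle\pi,h(a,\cdot)\rangle-\lambda\kappa(a)^2,\qquad\eta=\langle D,H\rangle,$$

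and assume that $\langle F,\kappa\rangle=1$. Let $\zeta_0=0$, and for $t\ge1$ let $\zeta_t$ be an $\mathcal H_t$-measurable fair sign, independent of $\mathcal H_{t-1}$. Let the fees $\varphi_t(x)$ be $\mathcal H_{t-1}$-measurable.

**Lemma 3.** *Suppose that, given $\mathcal H_{t-1}$ and $\zeta_t$, each $V_t(x)$ has the law*

$$\nu_t^x=\pi+(\alpha\zeta_{t-1}-2\lambda u)D+\frac{\zeta_t}{\alpha}\big(\lambda u^2+2\lambda\eta u+\varphi_t(x)\big)F,\qquad u=\kappa(V_{t-1}(x)).\tag{5}$$

*The coupling between actions is arbitrary. If each $X_t$ is $\mathcal F_{t-1}$-measurable, then $\mathbb E[\mathcal L(V,X)]$ is within $C_0=2\max(|H|+\alpha|\kappa|)$ of*

$$N\langle\pi,H\rangle+\mathbb E\sum_{t=1}^N\Big[\lambda\big(\kappa(Y_{t-1})-\kappa(V_{t-1}(X_t))\big)^2+\varphi_t(X_t)\Big].$$

*Proof.* Let $\Phi_t=H(Y_t)+\alpha\zeta_t\kappa(Y_t)$. Condition on $\mathcal F_{t-1}$, and write $y=\kappa(Y_{t-1})$ and $u=\kappa(V_{t-1}(X_t))$. Eq. (5) gives

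$$\begin{aligned}
\mathbb E[h(Y_{t-1},Y_t)]&=\Phi_{t-1}+\lambda y^2-2\lambda uy,\\
\mathbb E[H(Y_t)]&=\langle\pi,H\rangle+\alpha\eta\zeta_{t-1}-2\lambda\eta u,\\
\mathbb E[\alpha\zeta_t\kappa(Y_t)]&=\lambda u^2+2\lambda\eta u+\varphi_t(X_t).
\end{aligned}$$

Adding these, the conditional mean of $h(Y_{t-1},Y_t)+\Phi_t-\Phi_{t-1}$ is

$$\langle\pi,H\rangle+\alpha\eta\zeta_{t-1}+\lambda(y-u)^2+\varphi_t(X_t).$$

Sum over $t$, and use $\mathbb E[\zeta_{t-1}]=0$ and $|\Phi_N-\Phi_0|\le C_0$. ∎

## 3 The Min Adversary with Full Feedback is Hard

On $A=\{0,1\}$ we have $\min(a,b)=ab$. To cover the other adversaries as well, we study

$$h(a,b)=\theta\,a\,(b+\beta),\qquad\theta\in\{-1,1\},\quad\beta\in\mathbb R,\tag{6}$$

with $a_*=0$. We start with an outline of the argument.

A player whose previous value is $1$ sees all the current values. A player whose previous value is $0$ sees only his own, and we call such a round *blind*. Lemma 3 charges the player for a *mismatch*, meaning a move to an action whose last value differs from his own. This deters switching just after a blind round. At other times, however, the player can look for an action whose last value equals his own, and when $k\ge3$ some two actions always match.

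To deter these switches, we give every action a small bonus that grows with the length of its recent run of ones. A player on such a run has seen the other actions on all its rounds except the first, which was blind. We make ones rare. Then whichever action he selects probably had a zero on that first round, and so probably has a smaller bonus than his own.

Thus even two actions with identical histories each look worse from the viewpoint of the other. The same pattern of beliefs appears in the electronic mail game of Rubinstein (1989), where each party suspects that the other has received one message fewer.

### 3.1 The Stochastic Loss Sequence

Set

$$\tau=\lceil\log_2N\rceil,\qquad q=\frac1{100\tau},\qquad\alpha=\frac q4,\qquad\lambda=\frac{q^2}{100(1+|\beta|)},\qquad\mu=\lambda q^2 .$$

Assume $N$ is large enough that $\tau\ge2$, and that $q\le|\beta|/2$ if $\beta<0$.

For a bit sequence $y$, extended by zeros to times $t\le0$, let $r_t(y)$ be the number of consecutive ones ending at time $t$, truncated at $\tau$. For $p\in[0,\frac12]$, $a\in\{0,1\}$ and $r\in\{0,\dots,\tau\}$, define

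$$\Psi_p(a,r)=(1+a)\,r-(1+p)\,a\min(r+1,\tau).$$

Checking the two values of $a$ shows that

$$|\Psi_p(a,r)|\le\tau,\qquad\Psi_p(a,r+1)-\Psi_p(a,r)\ge\tfrac12\quad(r<\tau).\tag{7}$$

Write $e_a$ for the unit vector at $a$. We apply Lemma 3 with $\pi=(1-q)e_0+qe_1$, $F=e_1-e_0$ and $D=\theta F$. Then $\kappa(a)=a$ and $\eta=q+\beta-\theta\lambda$. Writing $V(x)$ for the sequence of values of action $x$, define

$$\begin{aligned}
\bar p_t(x)&=q+\theta\big(\alpha\zeta_{t-1}-2\lambda V_{t-1}(x)\big),\\
\varphi_t(x)&=-\mu\,\Psi_{\bar p_t(x)}\big(V_{t-1}(x),\,r_{t-2}(V(x))\big),\\
p_t(x)&=\bar p_t(x)+\frac{\zeta_t}{\alpha}\big(\lambda(1+2\eta)V_{t-1}(x)+\varphi_t(x)\big).
\end{aligned}$$

Eq. (5) asks that $V_t(x)=1$ with probability $p_t(x)$. Our parameters satisfy

$$2\lambda\le\frac q{50},\qquad\frac{\lambda|1+2\eta|}{\alpha}\le\frac{2q}{25},\qquad\frac{|\varphi_t(x)|}{\alpha}\le\frac{\mu\tau}{\alpha}=\frac{\lambda}{25}.\tag{8}$$

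Hence both $\bar p_t(x)$ and $p_t(x)$ lie in $[q/2,3q/2]$.

On each round, draw $\zeta_t$ and an independent fair coin. If the coin shows heads, the round is a *blackout* and $V_t\equiv0$. Otherwise the $V_t(x)$ are independent bits with means $2p_t(x)\in[q,3q]$. Let $\mathcal H_t$ record the signs, coins and values up to round $t$. Then Eq. (5) holds, and $\mathbb E[V_t(x)\mid\mathcal H_{t-1}]=\bar p_t(x)$.

Finally, take $b=1$ and $b'=0$, and declare every action open on an even round that follows a blackout. Eq. (2) holds, so $V$ is a host. The sequence $L$ is obtained from $V$ by erasing some ones just after blackouts.

**Theorem 1.** *For $h$ as in Eq. (6), all $k\ge2$ and all large $n$, the minimax regret of the $h$-game is at least $c\,S(n,k)/\log^6n-C$. The constants $c>0$ and $C$, and the threshold on $n$, depend only on $\beta$.*

### 3.2 Analysis

Fix $c_{1:n}$, $\epsilon$, and a player facing $L$. Below, $C$ denotes constants that depend only on $\beta$. Define

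$$B_t=\mathbf 1\{V_{t-1}(X_t)\ne Y_{t-1}\},\qquad\rho_t=r_{t-2}(Y),\qquad\rho_t'=r_{t-2}(V(X_t)).$$

So $B_t$ indicates a mismatch, $\rho_t$ is the player's own run, and $\rho'_t$ is the run of the action he selects. The first lemma bounds the regret on the host in these terms.

**Lemma 4.** *For every $\chi\in[k]$,*

$$\mathbb E[\mathcal L(V,X)-\mathcal L(V,\chi)]\ge\mathbb E\sum_{t=2}^N\Big[(\lambda-3\mu\tau)B_t+\frac\mu2\mathbf 1\{\rho'_t<\rho_t\}-2\mu\tau\mathbf 1\{\rho'_t>\rho_t\}\Big]-C.$$

For $t\ge2$, let $s_t$ be the largest $s\le t-1$ with $Y_{s-1}=0$. It exists because $Y_0=0$. Since $L\le V$, round $s_t$ is blind. Note that $\rho_t=\min(\tau,t-1-s_t)$.

Call round $t$ a *defection* if $X_t\ne X_{s_t}$. We divide the defections into three types:

- type 0, if $\rho_t=0$;
- type 1, if $0<\rho_t<\tau$;
- type 2, if $\rho_t=\tau$.

Let $E_t^i$ be the event that round $t$ is a defection of type $i$, and let $M_i$ count these rounds. A defection of type 0 risks a mismatch, and a defection of type 1 usually shortens the run.

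**Lemma 5.** $\ \mathbb P(E_t^0,\ B_t=1)\ge\frac q3\,\mathbb P(E_t^0)$.

**Lemma 6.** $\ \mathbb P(E_t^1,\ \rho'_t\ge\rho_t)\le10q\,\mathbb P(E_t^1)$.

We prove the three lemmas in Sec. 3.3, after deriving the theorem from them.

*Proof of Theorem 1.* We verify the hypotheses of Lemma 2.

For (H1), note that $d(0,a')=-\theta(a'+\beta)$. Therefore

$$\Gamma_t(x)=-\theta\,\mathbb E\big[\mathbf 1\{O_t(x),V_t(x)=1\}\,(\beta+\bar p_{t+1}(x))\mid\mathcal H_{t-2}\big].$$

The event has conditional probability at least $q/4$. The second factor is at least $q/2$ if $\beta\ge0$, and at most $-q/2$ if $\beta<0$. So (H1) holds with $\gamma=q^2/8$.

For (H2), condition also on the sign and the coin of round $t$. Changing a one to a zero never lowers the probability of a vector, so we may take $K=1$.

For (H3), we first compare switches with defections. Suppose $X_t\ne X_{t-1}$. If $s_t=t-1$, then round $t$ is a defection. Otherwise $s_t=s_{t-1}$, and at least one of the rounds $t-1,t$ is a defection. Hence

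$$M\le2(M_0+M_1+M_2).\tag{9}$$

Given the past, $Y_t=1$ with probability at most $1/2$, so $\mathbb E[M_2]\le N2^{-\tau}\le1$.

Now consider the last two terms of the sum in Lemma 4, according to the kind of round.

* Suppose round $t$ is not a defection and $\rho'_t>\rho_t$. Put $s=s_t$. Then $\rho_t<\tau$, so $s<t\le s+\tau$. Moreover, the action $X_t=X_s$ has value $1$ on round $s-1$, while $Y_{s-1}=0$, so $B_s=1$. There are thus at most $\tau\sum_sB_s$ such rounds, and the non-defections contribute at least $-2\mu\tau^2\sum_sB_s$.
* Defections of type 0 contribute at least $-2\mu\tau M_0$.
* By Lemma 6, the expected contribution of type 1 is at least $\mu\big(\frac{1-10q}2-20q\tau\big)\mathbb E[M_1]\ge\frac\mu4\mathbb E[M_1]$.
* Defections of type 2 contribute at least zero, since $\rho'_t\le\tau$.

The total coefficient of $\sum_tB_t$ is $\lambda-3\mu\tau-2\mu\tau^2$. This is at least $\lambda/2$, because $\mu\tau^2=\lambda/10^4$. By Lemma 5,

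$$\frac\lambda2\,\mathbb E\sum_tB_t\ge\frac{\lambda q}6\,\mathbb E[M_0]\ge16\mu\tau\,\mathbb E[M_0].$$

Combining these bounds with Eq. (9),

$$\mathbb E[\mathcal L(V,X)-\mathcal L(V,\chi)]\ge\frac\mu4\mathbb E[M_0+M_1]-C\ge\frac\mu8\mathbb E[M]-C-1.$$

So (H3) holds with $\sigma=\mu/8$. Since $\Lambda\le2+|\beta|$ and $\sigma\gamma=\Omega(q^6)$, Lemma 2 completes the proof. ∎

### 3.3 Technical Proofs

*Proof of Lemma 4.* Let $W_t=(1+Y_t)\,r_{t-1}(Y)\in[0,2\tau]$, and on round $t$ write $p=\bar p_t(X_t)$. We have $r_{t-1}(Y)=Y_{t-1}\min(\rho_t+1,\tau)$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=p$. It follows that

$$\mathbb E[W_{t-1}-W_t\mid\mathcal F_{t-1}]=\Psi_p(Y_{t-1},\rho_t).$$

Adding $\mu\Psi_p(Y_{t-1},\rho_t)$ to every summand in Lemma 3 therefore changes the expected sum by at most $2\mu\tau\le1$. So $\mathbb E[\mathcal L(V,X)]$ is within $C_0+1$ of

$$N\langle\pi,H\rangle+\mathbb E\sum_{t=1}^N(\lambda B_t+\mu\Delta_t),\qquad\Delta_t=\Psi_p(Y_{t-1},\rho_t)-\Psi_p(V_{t-1}(X_t),\rho'_t),$$

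where $C_0\le2(1+|\beta|)$. Both $B_t$ and $\Delta_t$ vanish for $t=1$, and they vanish for all $t$ when the action is constant. Finally, Eq. (7) gives

$$\Delta_t\ge\tfrac12\mathbf 1\{\rho'_t<\rho_t\}-2\tau\mathbf 1\{\rho'_t>\rho_t\}-3\tau B_t .$$

Indeed, if $B_t=0$ the first arguments of the two $\Psi_p$ terms agree. If $B_t=1$, the right side is at most $-2\tau$. ∎

*Proof of Lemma 5.* On $E^0_t$ we have $Y_{t-2}=0$ and $X_t\ne X_{t-1}$. When $Y_{t-2}=0$, round $t-1$ is blind, so $X_t$ is determined by $\mathcal F_{t-2}$, $U_{t-1}$ and $Y_{t-1}$. Condition on these and on $\zeta_{t-1}$, and suppose $X_t=y\ne X_{t-1}$.

If $Y_{t-1}=1$, round $t-1$ is not a blackout, and $V_{t-1}(y)=0$ with probability at least $1-3q$.

If $Y_{t-1}=0$, the conditional probability of $V_{t-1}(y)=1$ is at least the joint probability of $V_{t-1}(y)=1$ and $V_{t-1}(X_{t-1})=0$, given $\mathcal F_{t-2}$ and $\zeta_{t-1}$. This is at least $\frac12q(1-3q)\ge q/3$. ∎

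*Proof of Lemma 6.* Fix $s$ with $0<t-1-s<\tau$ and an action $y$, and let

$$Q=\{s_t=s,\ X_t=y\ne X_s\}.$$

These events partition $E_t^1$. On $Q$ we have $Y_{s-1}=0$ and $Y_s=\dots=Y_{t-2}=1$, and $\rho'_t\ge\rho_t$ forces $V_s(y)=1$. It suffices to show that

$$\mathbb P(Q,\ V_s(y)=1)\le10q\,\mathbb P(Q).\tag{10}$$

Condition on the player's randomness, on $U$, and on all signs and blackout coins. Take an outcome of $V_{1:t-1}$ in $Q$ with $V_s(y)=1$, and change that one bit to $0$.

*The new outcome is also in $Q$.* The feedback before round $s$ is unaffected. On round $s$, which is blind, the player sees only the value of $X_s\ne y$. None of the rounds $s,\dots,t-2$ is a blackout, so $L_i=V_i$ for $s<i\le t-1$, and these vectors have not changed. The player thus receives the same feedback and takes the same actions $X_{1:t}$.

*The old outcome is at most $10q$ times as likely as the new one.* Each probability is a product with one factor for every action and every non-blackout round $i$. That factor is $2p_i(x)$ or $1-2p_i(x)$, so it is at least $q$. Only factors of action $y$ can change.

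* On round $s$, the ratio of old to new is at most $3q/(1-3q)$.
* On round $s+1$, it is at most $3$.
* On each later round, only the fee $\varphi_i(y)$ changes. By Eq. (8), the factor moves by at most $4\lambda/25\le q^2$, so the ratio is at most $1+q$. There are fewer than $\tau$ such rounds.

The overall ratio is at most $9q(1+q)^\tau/(1-3q)\le10q$. Changing the bit is an injective map, so Eq. (10) follows. ∎

### 3.4 The Max Adversary and Longer Memories

Say that $g$ has a *gate* if there are $u,v\in[0,1]$ and $w\in[0,1]^{m-1}$ with

$$g(u,w,u)=g(u,w,v)\qquad\text{and}\qquad g(v,w,u)\ne g(v,w,v).$$

No regularity of $g$ is assumed. The following functions have gates for every $m\ge1$.

| Combining function | $u$ | $v$ | $w$ |
|---|---|---|---|
| minimum, product, geometric mean | 0 | 1 | all ones |
| maximum, capped sum $\min(1,\sum_ia_i)$ | 1 | 0 | all zeros |
| $j$-th smallest argument, $j\le m$ | 0 | 1 | $j-1$ zeros and $m-j$ ones |

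**Theorem 2.** *If $g$ has a gate, then for large $T$, uniformly in $2\le k\le T$,*

$$\mathcal R_g(T,k)=\Omega\big(k^{1/3}T^{2/3}/\log^7T\big).$$

*Consequently $\mathcal R_g(T,k)=\widetilde\Theta(k^{1/3}T^{2/3})$.*

*Proof.* Restrict $h_w$ to $\{u,v\}$, and relabel $u$ as $0$ and $v$ as $1$. Then $h_w(0,0)=h_w(0,1)$ and $h_w(1,0)\ne h_w(1,1)$. After subtracting $h_w(0,0)$ and dividing by $|h_w(1,1)-h_w(1,0)|$, the function has the form of Eq. (6). This normalization rescales the regret and preserves the information in the feedback.

Apply Lemma 1, Theorem 1 and Eq. (1), with $n=\Theta(T)$ and $k'=\min(k,n)=\Theta(k)$. The upper bound is that of Arora et al. (2012). ∎

## 4 Functions that Neither Separate nor Cancel are Hard

A function such as $|a-b|$ has no gate, although its feedback confuses some pairs of values. For continuous functions, a single confusion is enough. We use two actions and keep their values apart on every round, so that every switch is a mismatch.

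**Theorem 3.** *Let $g$ be continuous, and suppose that $m=1$ or that $g$ is symmetric. If $g$ is neither separable nor cancellative, then for all $k\ge2$,*

$$\mathcal R_g(T,k)=\Omega\big((T/\log T)^{2/3}\big).$$

The proof needs couplings that keep two values apart while allowing their marginal laws to vary freely.

**Lemma 7.** *Partition a finite set $A$ into three nonempty parts. Let $P$ be the set of ordered pairs whose entries lie in different parts, and let $p_0=1/(2|P|)$. For every nonzero $\xi\in\mathbb R^A$ there is a probability vector $\pi$ with $\langle\pi,\xi\rangle\ne0$ and the following property. Any two vectors that each sum to one and are close enough to $\pi$ are the marginals of a distribution on $P$ whose atoms are all at least $p_0$.*

*Proof.* Consider the linear map that sends a vector in $\mathbb R^P$ to its two marginals. If a pair of functions $(\phi,\psi)$ annihilates the image, then $\phi(a)+\psi(a')=0$ for all $(a,a')\in P$. Any two elements of $A$ have a common partner in a part that contains neither. So $\phi$ is constant and $\psi=-\phi$. The image is therefore the whole hyperplane of pairs with equal sums, and the map is open onto it.

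The vectors with all entries above $p_0$ form an open set that contains the uniform distribution on $P$. The marginals of that distribution are equal, say to $\pi_0$, so the image of the set is a neighborhood of $(\pi_0,\pi_0)$ in the hyperplane. Since $\xi\ne0$ and $\pi_0$ has full support, there are probability vectors $\pi$ arbitrarily near $\pi_0$ with $\langle\pi,\xi\rangle\ne0$. Any sufficiently near one has the stated property. ∎

*Proof of Theorem 3.* We first choose $h$ and the values $a_*,b,b'$.

If $m=1$, let $h=g$. Since $g$ is not cancellative, there are $a_*$ and non-twins $b,b'$ with $h(a_*,b)=h(a_*,b')$.

If $g$ is symmetric, there are $b,b'$ and $z,z'\in[0,1]^m$ with $g(z,b)=g(z,b')$ and $g(z',b)\ne g(z',b')$. Passing from $z$ to $z'$ one coordinate at a time, we may assume that they differ in a single coordinate. By symmetry it is the first. Write $z=(a_*,w)$ and let $h=h_w$. Then $h(\cdot,b')-h(\cdot,b)$ vanishes at $a_*$ but not everywhere.

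Next we choose $z_0,z_1,a_3\in[0,1]$ such that $\kappa=h(\cdot,z_1)-h(\cdot,z_0)$ is not constant, and the zeros of $d(\cdot,a_3)$ lie in a single level set of $\kappa$.

* If $h(\cdot,b')\not\equiv h(\cdot,b)$, take $z_0=b$, $z_1=b'$ and any $a_3$. Then $d(\cdot,a_3)$ is $\kappa$ plus a constant.
* Otherwise $m=1$. Since $b,b'$ are not twins, $h(b,a_3)\ne h(b',a_3)$ for some $a_3$, and $d(\cdot,a_3)$ is a nonzero constant. Since $h$ is not separable, some choice of $z_0,z_1$ makes $\kappa$ non-constant.

By continuity, $\kappa$ takes infinitely many values. We can therefore pick $a_1,a_2$ such that $d(a_1,a_3)\ne0$, and such that $\kappa(a_1)$ and $\kappa(a_2)$ differ from each other and from $\kappa(a_*),\kappa(b),\kappa(b')$. Let

$$A=\{a_*,a_1,a_2,a_3,b,b',z_0,z_1\}.$$

Partition $A$ into the level set of $\kappa$ through $a_1$, the level set through $a_2$, and the rest. The third part contains $a_*$, $b$ and $b'$. Take $P$, $p_0$ and $\pi$ from Lemma 7, with $\xi=d(a_1,\cdot)$.

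Now we build a host with two actions. In Eq. (5) use

$$D=e_{z_1}-e_{z_0},\qquad F=\frac{e_{a_1}-e_{a_*}}{\kappa(a_1)-\kappa(a_*)},\qquad\lambda=\alpha^2,\qquad\varphi\equiv0.$$

Then $\nu_t^x=\pi+O(\alpha)$ uniformly. Fix $\alpha$ small enough that Lemma 7 applies to every pair $(\nu_t^1,\nu_t^2)$, and that $\langle\nu^x_t,\xi\rangle/\langle\pi,\xi\rangle\ge\frac12$ always holds. Given $\mathcal H_{t-1}$ and $\zeta_t$, draw $(V_t(1),V_t(2))\in P$ from the resulting coupling. Declare $x$ open on an even round $t$ if $V_{t-1}(x)=a_1$ and the other action has value $a_*$ on round $t-1$. Eq. (2) holds.

For (H1), the event $\{O_t(x),V_t(x)=b\}$ has probability at least $p_0^2$ given $\mathcal H_{t-2}$. On this event $d(V_{t-1}(x),V_{t+1}(x))=\xi(V_{t+1}(x))$. Conditioning on $\mathcal H_t$ gives (H1) with $\gamma=p_0^2|\langle\pi,\xi\rangle|/2$.

For (H2), replacing $b$ by $b'$ keeps a pair inside $P$, so we may take $K=1/p_0$.

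For (H3), a switch on round $t\ge2$ means that $(Y_{t-1},V_{t-1}(X_t))\in P$. Applying Lemma 3 to the player and to $\chi$ gives (H3) with $C=2C_0$ and

$$\sigma=\min\Big\{1,\ \lambda\min_{(a,a')\in P}(\kappa(a)-\kappa(a'))^2\Big\}>0 .$$

None of these parameters depends on $T$. Lemmas 1 and 2 yield $\mathcal R_g(T,k)\ge c\,S(n,2)-C'$ with $n=\Theta(T)$, and the bound of Gan (2026) completes the proof. Eq. (1) alone would give $\Omega(T^{2/3}/\log T)$. ∎

## 5 Cancellative and Separable Functions are Easy

The remaining half of the classification follows from known algorithms.

**Theorem 4.** *Let $g$ be continuous, with any memory $m\ge1$. If $g$ is cancellative, then $\mathcal R_g(T,k)=O(\sqrt{mT\log k})$. If $g$ is separable, then $\mathcal R_g(T,k)=O(\sqrt{mkT})$. The constants are absolute.*

*Proof.* Let $g$ be cancellative. We show by induction that the player can compute a twin $\hat\ell_t(x)$ of every value $\ell_t(x)$, starting from $\hat\ell_t\equiv0$ for $t\le0$. On round $t$, let

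$$z=\big(\hat\ell_{t-m}(X_{t-m}),\dots,\hat\ell_{t-1}(X_{t-1})\big).$$

By the induction hypothesis, the feedback for action $x$ equals $g(z,\ell_t(x))$. Let $\hat\ell_t(x)$ be the smallest value at which $g(z,\cdot)$ equals this feedback. By cancellativity it is a twin of $\ell_t(x)$.

The player therefore knows the oblivious loss $f_t(x,\dots,x)$ of every action. He feeds these losses to the Shrinking Dartboard algorithm of Geulen et al. (2010). For losses in $[0,1]$ and a cost of $m$ per switch, its regret is $O(\sqrt{mT\log k})$, switching costs included. Each switch makes the true loss differ from $f_t(X_t,\dots,X_t)$ on at most $m$ rounds, so the first bound follows.

Now let $g=\sum_iu_i(a_i)$. Since $g\ge0$, we can shift constants between the $u_i$ to make them all nonnegative. Playing $x$ on round $t$ then creates a charge $u_{m-i}(\ell_t(x))$ on round $t+i$, for $0\le i\le m$, and these charges sum to at most one. Up to known constants on the first $m$ rounds, the player pays and observes the sum of the charges that fall due. This is the bandit problem with composite anonymous feedback and maximal delay $m$, for which Cesa-Bianchi et al. (2022) prove a regret bound of $O(\sqrt{(m+1)kT})$. ∎

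Theorems 3 and 4, together with the upper bound of Arora et al. (2012), give the classification stated in the introduction.

## 6 Conclusion

Dekel et al. (2014b) showed that the min and max adversaries are hard under bandit feedback. We proved that they remain hard under full feedback, with the largest dependence on the number of actions that bounded memory allows, up to logarithmic factors. Among the three feedback models, this is as far as their lower bound extends, since counterfactual feedback permits regret $\widetilde O(\sqrt T)$. For continuous functions that have memory one or are symmetric, we also found exactly which ones are hard under full feedback.

For general functions with longer memory, the criterion must change. The function $g(a,b,c)=(1+bc-ab)/2$ is neither separable nor cancellative, yet its losses telescope and every player has regret at most $1/2$. We leave open the full feedback classification of asymmetric functions with longer memory and of discontinuous functions, as well as the dependence on $k$ for hard functions without a gate.
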